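# The Price of Not Knowing a Regular Distribution Is log\* h Items

Claude

*Autonomous unpublished manuscript*

**Abstract:** A seller with $k$ identical items posts prices to $n$ bidders who arrive one at a time. Their values are independent draws from an unknown regular distribution on $[1,h]$. We determine the fraction of the known-distribution revenue that the seller can guarantee. It is

$$\Big(1-\frac{\log^* h}{k}-\frac{\log\log h}{\log \sum_{j\le k}\binom nj}\Big)^+ ,$$

up to an error that vanishes as $k$ grows, uniformly in $n$ and $h$. In a large market, ignorance therefore costs $\log^* h$ items. We also resolve the case of a fixed supply in such a market. The optimal approximation ratio is $\Theta(\log^{(k)}h/\log^{(k+1)}h)$, where $\log^{(k)}$ is the $k$-fold logarithm. Our mechanisms are deterministic, and our lower bounds hold for randomized mechanisms. The $\log^* h$ cost disappears under the monotone hazard rate assumption, but persists for $\lambda$-regular distributions for every $\lambda>0$.

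**Keywords:** mechanism design, posted prices, limited supply, regular distributions.

## 1 Introduction

A seller who posts prices without knowing the demand has two ways to pay for information. A rejected offer costs her a customer. An accepted offer costs her an item, possibly at a price far below its worth. When customers are plentiful and items are scarce, the second cost dominates. How much of her stock must she give up before she can price as well as a seller who knows the distribution?

Babaioff, Blumrosen, Dughmi and Singer [2] studied one item and i.i.d. values from an unknown distribution on $[1,h]$. They proved that a loss of a factor $\Omega(\log h/\log\log h)$ is unavoidable in general. They also obtained a constant factor in large markets when the distribution has a monotone hazard rate (MHR). Babaioff, Dughmi, Kleinberg and Slivkins [3] extended the model to $k$ items and treated regular distributions, the standard class of auction theory. On $[1,h]$ their mechanism loses an additive $O(h(k\log n)^{2/3})$. The optimal revenue may be as small as $k$, so this bound guarantees a constant fraction only when $k$ is of order $h^3\log^2 n$.

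We determine the supply that is actually needed. Let $\rho(n,k,h)$ be the largest fraction of the known-distribution revenue that a posted-price mechanism can guarantee on all regular distributions on $[1,h]$. Write $\binom{n}{\le k}=\sum_{j\le k}\binom nj$, and let $\log^*h$ be the number of logarithms needed to bring $h$ down to at most $1$.

**Theorem:** *For all $n\ge k\ge1$ and $h\ge 4$,*

$$\rho(n,k,h)=\Big(1-\frac{\log^* h}{k}-\frac{\log\log h}{\log\binom{n}{\le k}}\Big)^+\pm O(k^{-1/6}),$$

*with an absolute constant in the error term.*

This combines Theorems 7 and 8. The last fraction is a counting cost: the seller must identify one of $\log h$ scales, and there are only $\binom n{\le k}$ patterns of responses. It is negligible when $n\ge\log h$, and we call such a market *large*. The term $\log^*h/k$ remains however many bidders there are. In a large market, $2\log^* h$ items secure half of the optimal revenue as $h\to\infty$, whereas $\log^*h$ items secure a vanishing fraction.

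For smaller supplies we find the order of this vanishing fraction (Theorems 3 and 9). Each additional item applies one more logarithm to the approximation ratio.

**Theorem:** *There is an absolute constant $C$ such that, if $n\ge\log h$ and $\log^{(k)}h\ge Ck^2$, then*

$$\frac1{\rho(n,k,h)}=\Theta\Big(\frac{\log^{(k)}h}{\log^{(k+1)}h}\Big),$$

*with constants independent of $n$, $k$ and $h$.*

The idea behind the mechanisms is simple. Suppose the seller sweeps downward through $W$ price scales, giving each about $n/W$ bidders. Her first sale occurs at a price that about $W$ of the $n$ bidders would accept. Regularity places the highest value in the market within a factor of about $W$ of that price. One sale thus reduces $W$ candidate scales to $\log W$, and the step can be repeated.

The lower bound shows that no use of a sale does substantially better. It rests on a nested family of regular distributions in which each sale reveals only one level of the nesting.

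Our third result locates the boundary of this phenomenon (Theorem 16). The $\lambda$-regular classes interpolate between MHR ($\lambda=0$) and regularity ($\lambda=1$).

**Theorem:** *Fix $x\in(0,1)$. In large markets, as $h\to\infty$, the least supply that guarantees a fraction $x$ of the known-distribution revenue is:*

- *$O(1)$ for MHR distributions;*
- *$(1+o(1))\,\log^* h/(1-x)$ for $\lambda$-regular distributions, for every fixed $\lambda\in(0,1]$;*
- *$\Omega(h)$ for unrestricted distributions.*

The mechanisms compete even with Myerson's offline auction [15]. The guarantee of the first theorem can also be achieved without knowing $h$ (Proposition 17). We have not optimized the constants or the exponent $1/6$.

**Related Work:** The closest papers are [2] and [3]. Our basic sweep is the descending-price mechanism of [2], used here as a measuring device. The paper [3] also gives, for MHR values in $[0,1]$, an additive loss of $O(k^{3/4}\operatorname{polylog}k)$ that does not depend on $n$. Further regret bounds for limited supply appear in [4, 5, 19]. These works normalize the values or fix bounds on the demand curve, which removes the cost of finding the scale. For unlimited supply, see [12], and see [7] for regret that scales with the best price.

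Pricing query complexity [16, 18] counts the offers needed to learn a monopoly price, charging equally for acceptances and rejections. Our final estimation stage is standard. It uses a geometric grid and discards prices that rarely sell, as in Tang, Wang and Zhang [18] and the guarded empirical reserve of [11]. Our first stage is the classical egg-dropping search [6]. Stopping with an unknown distribution when values are observed is studied in [10].

Iterated logarithms arise in pricing in the work of Cheung, Simchi-Levi and Wang [8], for a different resource. They consider unlimited stock, finitely many demand hypotheses, and a limit on the number of price changes. The level-by-level form of our lower bound is in the spirit of round elimination [14]. The benchmark comparison is due to [1, 20], and the intermediate distribution classes come from [9, 17].

Section 2 fixes notation. Sections 3 and 4 contain the lower bounds, and Section 5 contains the mechanisms. Section 6 treats other distribution classes and an unknown range.

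## 2 Preliminaries

There are $k$ items and $n\ge k$ bidders. Each bidder wants one item, and their values are i.i.d. from $F$. A mechanism knows $n$, $k$ and $h\geq 4$. While items remain, it offers each arriving bidder a price, which may depend on earlier responses and on random coins. The bidder buys if his value is at least the price, and only this decision is observed. A bidder can be skipped by offering the price $\infty$.

For $V\sim F$ and $q\in(0,1]$, define

$$S(p)=\Pr[V\ge p],\qquad v(q)=\max\{p:S(p)\ge q\},\qquad r(q)=q\,v(q).$$

The distribution is *regular* if $r$ is concave, or equivalently if $v(q)$ is a concave function of $1/q$. It is *$\lambda$-regular*, for $\lambda\in(0,1]$, if $v(q)$ is a concave function of $q^{-\lambda}$. It is *MHR* if $v(q)$ is a concave function of $\ln(1/q)$. These classes grow with $\lambda$, and all of them contain the MHR class. An atom at the top of the support is allowed, so point distributions are MHR, as in [2].

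We use the following quantities.

- $R^M(F)$ is the expected revenue of mechanism $M$.
- $R^{on}(F)$ is the optimal posted-price revenue when $F$ is known.
- $U(F)=n\sup_{q\le k/n}r(q)$ is the ex-ante revenue bound.
- $\rho(n,k,h)=\sup_M\inf_F R^M(F)/R^{on}(F)$, where $F$ ranges over regular distributions on $[1,h]$.

Logarithms are in base $2$, and $\log^*h=\min\{j:\log^{(j)}h\le1\}$. We abbreviate

$$D=\log\binom n{\le k},\qquad c(h)=\frac{\log^*h}{k}+\frac{\log\log h}{D}.$$

The next two lemmas are standard; see Appendix A.1.

**Lemma 1.** *If $X$ is binomial and $j\ge1$ is an integer, then $E\min\{j,X\}\ge(1-\frac1{2\sqrt j})\min\{j,EX\}$. For regular $F$,*

$$\Big(1-\frac1{2\sqrt k}\Big)U(F)\le R^{on}(F)\le U(F),$$

*and $U(F)$ also bounds the revenue of the optimal offline auction.*

**Lemma 2.** *We have $\max\{k,\,k\log(n/k)\}\le D\le n$. For $k\geq2$ we have $\log n\le 2D(\log k)/k$. For $\sigma\in[0,1]$,*

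$$\log\binom{\lceil\sigma n\rceil}{\le\lceil\sigma k\rceil}\ge\sigma D-\log(8k),\qquad \log\binom{\lfloor\sigma n\rfloor}{\le\lfloor\sigma k\rfloor}\le\sigma D+\log(8k).$$

Each lower bound below fixes a prior over distributions and bounds the expected revenue ratio of every deterministic mechanism. Averaging over the coins gives the same bound for randomized mechanisms, and hence a bound for some distribution in the support of the prior.

## 3 A lower bound for small supply

**Theorem 3.** *If $n\ge\log h$ and $L=\log^{(k)}h\ge12k$, then $\rho(n,k,h)=O(\log L/L)$.*

The hard distributions have $d$ price levels $a_1<\dots<a_d$, and almost all the revenue comes from the last one. Level $i$ is hidden in one of many possible positions, and all higher levels lie between it and the next position. To sell above $a_i$, the mechanism must either have located level $i$ or concentrate its offers on the right position by luck. We show that it therefore climbs only one level per sale.

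### 3.1 A nested family of distributions

Fix integers $d\ge1$, $m\ge k$ and $\kappa\ge1$, and let $\lambda=1/\kappa$. Only $\kappa=1$ is needed until Section 6. Set $b_d=2$, $m_d=m$ and $\mu_d=k$. Going downward, define

$$b_i=b_{i+1}^{\,m_{i+1}+1}\quad(0\le i<d),\qquad \mu_i=b_i^{\kappa}\mu_{i+1},\quad m_i=\mu_i^2\quad(1\le i<d).$$

Level $i$ will have $m_i$ possible positions, spaced by the factor $b_i$. In expectation, $\mu_i$ bidders will be able to afford it. The following estimate is proved in Appendix A.2.

**Lemma 4.** *If $\log^{(d)}H\ge12\kappa m$, then $b_0\le H$ and $\mu_1\le\max\{k,(\log H)^{1/3}\}$.*

Assume $\mu_1\le n$. Draw $X_i$ uniformly from $\{1,\dots,m_i\}$, independently for $i=1,\dots,d$, and put

$$a_0=1,\qquad a_i=a_{i-1}b_i^{X_i}.$$

Since $a_{i+1}b_{i+1}\le a_ib_i$, we have

$$a_d<a_ib_i\qquad(0\le i\le d).\tag{1}$$

Define $F_X$ by setting $S(a_0)=1$ and $S(a_i)=\mu_i/n$ for $i\ge 1$. Let $S^{-\lambda}$ be linear on each interval $[a_{i-1},a_i]$, and let $S=0$ above $a_d$.

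**Lemma 5.** *$F_X$ is $\lambda$-regular and supported in $[1,b_0]$. Moreover, $U(F_X)=ka_d$ and $E[a_{d-1}/a_d]\le1/m$. If $\kappa=1$, then every price $p$ satisfies*

$$(p-a_{d-1})^+S(p)\le U(F_X)/n.\tag{2}$$

*Proof.* Let $g_i=S(a_i)^{-\lambda}$. For $1\le i<d$ we have $g_{i+1}/g_i=b_i$ and $a_{i+1}/a_i\le b_i/2$. Together with $a_{i-1}\le a_i/2$, this gives

$$\frac{g_i-g_{i-1}}{a_i-a_{i-1}}\le\frac{2g_i}{a_i}\le\frac{g_{i+1}}{a_{i+1}}\le\frac{g_{i+1}-g_i}{a_{i+1}-a_i}.$$

So $S^{-\lambda}$ is convex and non-decreasing on $[1,a_d]$. Its inverse, capped at $a_d$, is concave, which is $\lambda$-regularity.

The support bound is (1) with $i=0$. The top value $a_d$ has probability $k/n$, so $U(F_X)=ka_d$. Also $E[a_{d-1}/a_d]=E[2^{-X_d}]\le1/m$. Finally, if $\kappa=1$ and $a_{d-1}<p\le a_d$, linearity gives $1/S(p)\ge(n/k)(p-a_{d-1})/a_d$, which is (2). □

### 3.2 One level per sale

Fix a deterministic mechanism with at most $n$ bidders and at most $k$ items. Let $Q_1,Q_2,\dots$ be independent and uniform on $(0,1]$, and independent of $X$. In the *true run*, bidder $t$ accepts price $p$ if and only if $Q_t\le S(p)$.

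Say that a run is in *phase $i$* while exactly $i-1$ items have been sold. The *censored run* uses the same $X$ and $Q$, with one change: in each phase $i<d$, every price above $a_i$ is rejected.

In the censored run, define the *plan* $\Pi_i$ as the list of prices that the mechanism would post from the start of phase $i$ if all of them were rejected. It has at most $n$ entries, and it is empty if the phase is never reached. The offers made in phase $i$ form a prefix of $\Pi_i$.

**Lemma 6.** *For each $i\le d$, the pair $(\Pi_i,a_{i-1})$ is independent of $X_i$. With probability at least $1-2^{-m}$ the two runs coincide, and then each of the first $d-1$ sales has price at most $a_{d-1}$.*

*Proof.* The number $a_j$ and the restriction of $S$ to $[0,a_j]$ depend only on $X_1,\dots,X_j$. So the censored history before phase $i$ is a function of $Q$ and $X_1,\dots,X_{i-1}$. This history determines $\Pi_i$, which proves the first claim.

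The runs can differ only if, in some phase $i<d$ of the censored run, a bidder $t$ is offered a price $p>a_i$ with $Q_t\le S(p)$. By (1), this requires

$$p\in(a_i,a_ib_i)\qquad\text{and}\qquad Q_t\le\mu_i/n.$$

Given $a_{i-1}$, the intervals $(a_i,a_ib_i)$ for the $m_i$ values of $X_i$ are disjoint. By the first claim, the expected number of phase-$i$ offers in the realized interval is at most $n/m_i$.

The variable $Q_t$ is independent of $X$ and of the history before bidder $t$. The probability that the runs differ is therefore at most

$$\sum_{i=1}^{d-1}\frac n{m_i}\cdot\frac{\mu_i}n=\sum_{i=1}^{d-1}\frac1{\mu_i}\le2^{-m}.$$

The last step uses $\mu_i\ge2\mu_{i+1}$ and, when $d\ge2$, $\mu_{d-1}\ge2^{m+1}$. □

### 3.3 Proof of Theorem 3

Take $\kappa=1$, $d=k$ and $m=\lfloor L/12\rfloor$. Lemma 4 with $H=h$ gives $b_0\le h$ and $\mu_1\le n$.

Let $P$ be the price of the $k$-th sale in the censored run, or $0$ if there is none. The revenue of that run is at most $ka_{k-1}+(P-a_{k-1})^+$. Divide by $U(F_X)=ka_k$ and take expectations. There are three contributions.

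- The term $ka_{k-1}$ contributes at most $1/m$, by Lemma 5.
- A last sale with $P\le a_k/m$ contributes at most $1/m$.
- By (2), each phase-$k$ offer in $(a_k/m,a_k]$ contributes at most $1/n$ in conditional expectation. A fixed price lies in this interval for at most $\lceil\log m\rceil$ values of $X_k$. By Lemma 6, the expected number of such offers is at most $n\lceil\log m\rceil/m$.

The revenue of the true run never exceeds $ka_k$. Hence

$$E\Big[\frac{R^M(F_X)}{U(F_X)}\Big]\le 2^{-m}+\frac{2+\lceil\log m\rceil}m .$$

The theorem follows because $R^{on}\ge U/2$. □

## 4 A lower bound for every market size

**Theorem 7.** *For all $n\ge k$ and $h\ge4$, we have $\rho(n,k,h)\le(1-c(h))^++O(k^{-1/2})$.*

We place the nested family at a random scale. The mechanism first pays the counting cost of finding that scale, and only then starts to climb the levels.

*Proof.* We may assume that $k$ is large. Put $\eta=(\log k)/k$, so that $\log n\le2\eta D$ by Lemma 2. We may also assume $\log\log h\le D$. Otherwise, lowering $h$ to $2^{2^D}$ shrinks the class of distributions and keeps $(1-c(h))^+=0$.

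*The prior.* Let $H=\min\{h,2^{12n}\}$. If $\log H<12k$, then $H=h$ and $c(h)=O(\eta)$, and there is nothing to prove. Otherwise let $d\ge1$ be the largest integer with $\log^{(d)}H\ge12k$. Since $D\le n$, we have $\log h\le H$, and so

$$\log^*h\le d+2+\log^*(12k)=d+O(\eta k).\tag{3}$$

Use the family of Section 3.1 with $\kappa=1$ and $m=k$. Lemma 4 gives $b_0\le H$ and $\mu_1\le n$. Let $N=\lfloor\log h/\log H\rfloor$, so that

$$\log N\ge\log\log h-\log(24n).\tag{4}$$

Draw $J$ uniformly from $\{0,\dots,N-1\}$, independently of $X$, and set $Z=H^J$. Let $F$ be $F_X$ with all values multiplied by $Z$. It is regular and supported in $[Z,ZH]\subseteq[1,h]$.

Let $Y$ be the sum of $(p-Za_{d-1})^+/U(F)$ over the prices $p$ of all sales. By Lemma 5, $E[R^M(F)/U(F)]\le E[Y]+1/k$. By Lemma 1, it suffices to show that

$$E[Y]\le(1-c(h))^++O(\eta).\tag{5}$$

*Before and after the scale is found.* Let $\tau$ be the first bidder who is offered a price in $(Z,ZH]$. If there is none, then $Y=0$. Otherwise let $s$ be the number of sales before $\tau$.

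Prices up to $Z$ are always accepted, and prices above $ZH$ are always rejected. So the responses before $\tau$ depend on $J$ alone. Conversely, these responses determine the offer to bidder $\tau$, and hence determine $J$. Thus distinct values of $J$ for which $\tau$ exists give distinct response strings.

Sales before $\tau$ contribute nothing to $Y$, and any sale contributes at most $1/k$. Condition on $J$. Applying (2) to each remaining bidder, and Lemma 6 to the remainder of the mechanism, gives respectively

$$E[Y\mid J]\le1-\frac{\tau-1}n,\qquad E[Y\mid J]\le\Big(1-\frac{s+d-1}k\Big)^++2^{-k}.\tag{6}$$

*Case 1: $n<2^k$.* Here $\log\log h\le n<2^k$, so $\log^*h/k=O(\eta)$. Let

$$\sigma=\frac1D\Big(\log\frac{N}{8k^2(n+1)}\Big)^+ .$$

Then $\sigma\le1$, and $\sigma\ge\log\log h/D-O(\eta)$ by (4).

Suppose $\sigma>0$. By Lemma 2, at most $(n+1)\cdot8k\cdot2^{\sigma D}=N/k$ strings have length at most $\sigma n$ and at most $\sigma k$ acceptances. So, except with probability $1/k$, either $Y=0$, or $\tau-1\ge\sigma n$, or $s\ge\sigma k$. This also holds trivially if $\sigma=0$. Now (6) gives $E[Y]\le1-\sigma+2/k$, which implies (5).

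*Case 2: $n\ge2^k$.* Let $K=\log(N/k)/\log n-1$. At most $n^{K+1}=N/k$ strings have length less than $n$ and at most $K$ acceptances. So, except with probability $1/k$, either $Y=0$ or $s\ge K$.

In this case $D\ge k\log(n/k)\ge(1-\eta)k\log n$. By (4),

$$\frac Kk\ge\frac{\log\log h}{k\log n}-O\Big(\frac1k\Big)\ge\frac{\log\log h}D-O(\eta).$$

The second inequality in (6), together with (3), gives (5). □

## 5 Matching upper bounds for regular distributions

We call $A=v(1/(n+1))$ the *anchor* of $F$. It is a typical size of the highest value in the market. The first theorem below needs a bound on the anchor only, so it allows unbounded support.

**Theorem 8.** *There is a deterministic mechanism $M$ such that, for every regular $F$ on $[1,\infty)$ with $A\le h$,*

$$R^M(F)\ge\big(1-c(h)-O(k^{-1/6})\big)\,U(F).$$

**Theorem 9.** *Let $n\ge\log h$ and $L=\log^{(k)}h\ge Ck^2$, where $C$ is a sufficiently large absolute constant. There is a deterministic mechanism $M$ with $R^M(F)=\Omega(\log L/L)\cdot U(F)$ for every regular $F$ on $[1,h]$.*

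### 5.1 What one sale reveals

It is convenient to index quantiles by their odds. Put $w(z)=v(z/(1+z))$ for $z>0$. Then $A=w(1/n)$, and

$$\Pr[V>w(z)]\le z,\qquad\Pr[V<w(z)]\le\frac1{1+z}.\tag{7}$$

**Lemma 10.** *For regular $F$, the function $w(z)$ is non-increasing and $z\,w(z)$ is non-decreasing. Also, $r(q)\ge(1-q)r(q')$ whenever $q'\le q$.*

*Proof.* Concavity and $r(1)\ge0$ give $r(q)\ge\frac{1-q}{1-q'}r(q')$ for $q'\le q<1$. For $q=z/(1+z)$ we have $z\,w(z)=r(q)/(1-q)$. □

The *width* of an interval $[\ell,u]$ is $W=\log(u/\ell)$. A *sweep* of $[\ell,u]$ with $N$ prices and block size $B$ offers the prices $u2^{-jW/N}$, for $j=1,\dots,N$ in order, each to $B$ new bidders. It stops at the first sale. We write $p$ for the last price offered.

A *narrowing step* has parameters $\delta\le1/2$ and $1\le N\le\delta n$. It performs a sweep with $B=\lfloor\delta n/N\rfloor$ and replaces $[\ell,u]$ by

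$$\big[\,\delta p,\ \ 2^{W/N}\cdot2Np/\delta^2\,\big].$$

It uses at most one item and $\delta n$ bidders. The new width is

$$W/N+\log(2N/\delta^3).\tag{8}$$

**Lemma 11.** *Suppose $A\in[\ell,u]$. With probability at least $1-2\delta$, a narrowing step satisfies*

$$2^{-W/N}\,w\big(1/(\delta B)\big)\le p\le w(\delta/n),\tag{9}$$

*and in that event the new interval contains $A$.*

*Proof.* By (7), with probability at least $1-\delta$ no bidder in the sweep has a value above $w(\delta/n)$. This gives the upper bound if a sale occurs. If none occurs, then $p=\ell\le A\le w(\delta/n)$.

Let $z=1/(\delta B)$. Since $z\ge1/n$, we have $w(z)\le A\le u$. If every listed price exceeds $w(z)$, the lower bound is immediate. Otherwise, the first listed price that is at most $w(z)$ is at least $2^{-W/N}w(z)$. The sweep passes this price without a sale with probability at most $(1+z)^{-B}\le1/(zB)=\delta$.

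Finally, Lemma 10 gives $w(\delta/n)\le A/\delta$ and $w(z)\ge A\delta B/n\ge A\delta^2/(2N)$. Substituting these in (9) shows that $A$ lies in the new interval. □

### 5.2 The mechanism

Set $\varepsilon=k^{-1/6}$. In proving Theorem 8 we may assume that $k$ is large and that $c(h)\le1-5\varepsilon$. The *One-Sale-per-Logarithm* mechanism has four stages.

**Stage 1 (coarse search).** Let $\sigma=(\log\log h+\log(16k))/D$, which is at most $1$. Initialize

$$T=\lceil\sigma n\rceil,\quad K=\lceil\sigma k\rceil,\quad i=0,\quad j=\lceil\log h\rceil.$$

While $j-i>1$, offer the next bidder the price $2^s$, where $s=\min\{i+\binom{T-1}{\le K},\,j-1\}$. On rejection, set $j=s$. On acceptance, set $i=s$ and decrease $K$ by one. In both cases decrease $T$ by one. At the end, output the interval

$$[\varepsilon2^i,\ 2^{i+1}n^2/\varepsilon]\cap[1,h].$$

**Stage 2 (narrowing).** Let $\beta=3+6\log k$. While the current width $W$ exceeds $3\beta$, perform a narrowing step with $\delta=k^{-2}$ and $N=\lceil W\rceil$. Call the final interval $[\ell,u]$.

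**Stage 3 (estimation).** Form the grid of all prices $u(1+\varepsilon)^{-j}$, $j\ge 0$, that are at least $\varepsilon\ell/(2k)$. It has $G=O(\log k/\varepsilon)$ points. Give each grid price its own block of $B=\lfloor\varepsilon n/G\rfloor$ bidders. Offer the price within its block until $\lceil Bk/n\rceil$ bidders accept, and skip any who remain.

If $Y_p$ bidders in the block of $p$ have value at least $p$, this reveals

$$\hat S(p)=\min\{k/n,\ Y_p/B\}.$$

Let $\theta=\varepsilon k/(8n)$. Choose $\hat p$ to maximize $p\hat S(p)$ among the grid prices with $\hat S(p)\ge2\theta$, or arbitrarily if there are none.

**Stage 4 (selling).** Offer $\hat p$ to all remaining bidders while items last.

### 5.3 Bounding the revenue

**Lemma 12.** *Stage 1 uses at most $\lceil\sigma n\rceil$ bidders and $\lceil\sigma k\rceil$ items. Its output has width at most $\min\{3\log n,\log h\}$, and contains $A$ with probability at least $1-2\varepsilon$.*

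*Proof.* The inequality $j-i\le\binom T{\le K}$ holds initially, because $\binom T{\le K}\ge2\log h$ by Lemma 2. It is preserved because $\binom T{\le K}=\binom{T-1}{\le K}+\binom{T-1}{\le K-1}$. So the search ends by the time $T$ or $K$ reaches zero. The width bound follows from $2/\varepsilon^2\le n$.

By (7) and Lemma 10, with probability at least $1-2\varepsilon$ all bidders in this stage have values in

$$[w(n/\varepsilon),\,w(\varepsilon/n)]\subseteq[\varepsilon A/n^2,\ A/\varepsilon].$$

Assume this. The price $2^i$ was accepted or equals $1$, so $2^i\le A/\varepsilon$. The price $2^{i+1}$ was rejected or is at least $h$, so $2^{i+1}\ge\varepsilon A/n^2$. □

**Lemma 13.** *Stage 2 uses at most $\log^*h$ items and $n/k$ bidders. If its input contains $A$, then so does its output, with probability at least $1-2/k$.*

*Proof.* By (8), a step turns a width $W>3\beta$ into at most $\log W+\beta$, which is less than $W$. If any step is taken, then $3\log n>3\beta$, so $n>k^6$. Thus $\delta n\ge n^{2/3}\ge\lceil3\log n\rceil$, and every step satisfies $N\le\delta n$.

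For $x\ge1$ we have

$$\log(x+2\beta)+\beta\le\log x+\log(1+2\beta)+\beta\le\log x+2\beta.$$

By induction, the width after $j\le\log^*h-1$ steps is at most $\log^{(j+1)}h+2\beta$. For $j=\log^*h-1$ this is at most $3\beta$. So there are fewer than $\log^*h\le k$ steps. Lemma 11 and a union bound complete the proof. □

Write $\bar S(p)=\min\{k/n,S(p)\}$.

**Lemma 14.** *Stage 3 uses at most $\varepsilon n$ bidders and $\varepsilon k+G$ items. If $A\in[\ell,u]$, then with probability at least $1-\varepsilon$ we have $n\,\hat p\,\bar S(\hat p)\ge(1-6\varepsilon)U(F)$.*

*Proof.* The resource bounds are immediate. We first show that the grid contains a good price. Choose $q^*\le k/n$ with $n\,r(q^*)\ge(1-\varepsilon)U(F)$, and put

$$q=(1-\varepsilon)\max\{q^*,\ \varepsilon k/n\}.$$

Lemma 10 and the monotonicity of $v$ give $r(q)\ge(1-\varepsilon)^2r(q^*)$. Also $q\ge4\theta\ge1/n$ and $q/(1-q)\le k/(\varepsilon n)$. Hence $\varepsilon A/k\le v(q)\le A$, again by Lemma 10. The grid therefore contains a price $p^\circ\in[v(q)/(1+\varepsilon),\,v(q)]$, and

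$$\bar S(p^\circ)\ge q\ge4\theta,\qquad n\,p^\circ\bar S(p^\circ)\ge(1-\varepsilon)^4U(F).$$

Next, $\varepsilon^2B\theta\ge\varepsilon^4k/(16G)=\Omega(k^{1/6}/\log k)$. By Chernoff bounds, except with probability $2Ge^{-\varepsilon^2B\theta/3}\le\varepsilon$, the following hold for all grid prices:

- if $S(p)\ge\theta$, then $|\hat S(p)-\bar S(p)|\le\varepsilon\bar S(p)$;
- if $S(p)<\theta$, then $\hat S(p)<2\theta$.

In this event $p^\circ$ is eligible, and the estimate at $\hat p$ is accurate. So $\hat p\,\bar S(\hat p)\ge\frac{1-\varepsilon}{1+\varepsilon}\,p^\circ\bar S(p^\circ)$. □

*Proof of Theorem 8.* By Lemmas 12–14 and $D\ge k$, the first three stages use at most a fraction $c(h)+3\varepsilon$ of the bidders and of the items. Let $\gamma=1-c(h)-4\varepsilon$, which is at least $\varepsilon$. Stage 4 has at least $\gamma n$ bidders and $\gamma k$ items.

The first three stages all succeed with probability $1-O(\varepsilon)$. Given any successful history, Lemma 1 shows that the expected revenue of Stage 4 is at least

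$$\Big(1-\frac1{2\sqrt{\gamma k}}\Big)\gamma\,n\,\hat p\,\bar S(\hat p)\ge(1-7\varepsilon)\,\gamma\,U(F).\qquad\square$$

### 5.4 Proof of Theorem 9

The mechanism spends up to $k-1$ items on narrowing and earns its revenue from one more sweep. The next lemma shows that many prices in that sweep contribute. Write $U=U(F)$.

**Lemma 15.** *For regular $F$ we have $A/2\le U\le2kA$. Moreover, $pS(p)\ge U/(2n)$ for all $p\in[U/n,U/k]$.*

*Proof.* Let $q\in[k/(2n),1/2]$ and $q'\le k/n$. Then $r(q)\ge r(q')/2$. This follows from Lemma 10 if $q'\le q$, and from the monotonicity of $v$ otherwise. Hence $r(q)\ge U/(2n)$.

Taking $q=U/(2np)$ gives $v(q)\ge p$, and so $S(p)\ge U/(2np)$. Taking $q=k/(2n)$ gives $U/k\le v(q)\le w(1/(2n))\le2A$. Lastly, $U\ge n\,r(1/(n+1))\ge A/2$. □

Let $L_j=\log^{(j)}h$ and $\delta=1/(8k)$. Starting from $[1,h]$, perform $k-1$ narrowing steps. Step $j$ uses $N=\lfloor\delta L_j\rfloor$ prices, a number between $\delta L_j/2$ and $\delta n$. If the width before step $j$ is at most $2L_j$, then by (8) the width after it is at most

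$$32k+\log(128k^2)+L_{j+1}\le2L_{j+1}.$$

So the final interval $[\ell,u]$ has width at most $2L$. By Lemma 11 it contains $A$ with probability at least $3/4$, and we condition on this event. At least one item and $7n/8$ bidders remain.

Now sweep $[\ell/(2L),2u]$ with $N=\lfloor L/2\rfloor$ prices and block size $B=\lfloor n/(2N)\rfloor\ge n/(2L)$. Consecutive prices differ by a factor of at most $2^5$. Consider the interval

$$I=[U/L^{3/4},\ U/L^{1/2}]\subseteq[U/n,\ U/k].$$

By Lemma 15 it lies inside the swept range. It therefore contains at least $(\log L)/20-2\ge(\log L)/40$ listed prices.

If the sweep sells at a price of at least $U/L^{3/4}$ with probability at least $1/2$, its expected revenue is at least $U/(2L^{3/4})$, which suffices. Otherwise, each scheduled offer with a price in $I$ is reached with probability at least $1/2$. By Lemma 15, the expected revenue is then at least

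$$\frac12\cdot\frac{\log L}{40}\cdot\frac n{2L}\cdot\frac U{2n}=\frac{U\log L}{320\,L}.\qquad\square$$

## 6 Other distribution classes and an unknown range

Define $\rho_{\rm MHR}$, $\rho_\lambda$ and $\rho_{\rm all}$ in the same way as $\rho$, for the MHR, $\lambda$-regular and unrestricted distributions on $[1,h]$.

**Theorem 16.** *Let $n\ge\log h$. Then:*

1. *$\rho_{\rm MHR}\ge1-O(k^{-1/6})$.*
2. *For fixed $\lambda\in(0,1]$, we have $\rho_\lambda=(1-\log^*h/k)^+\pm O_\lambda(k^{-1/6})$. For fixed $k$, $\rho_\lambda\to0$ as $h\to\infty$.*
3. *If $h\ge4k$, then $\rho_{\rm all}=O(1/\log(h/k))$.*

*Proof.* By Lemma 2, $\log\log h/D=O((\log k)/k)$ for $k\ge2$.

(1) We modify Stage 2. If $n\le k^6$, skip it, since the width is already $O(\log k)$. Otherwise perform only the sweep of one narrowing step, with $\delta=k^{-2}$ and $N=\lceil3\log n\rceil$. For large $k$ we have $\delta B\ge n^{1/4}$. By (9), with probability at least $1-2\delta$,

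$$v(n^{-1/4})/2\le p\le v(n^{-2}).$$

The anchor lies between $v(n^{-1/4})$ and $v(n^{-2})$. Concavity in $\ln(1/q)$ gives $v(n^{-2})\le8v(n^{-1/4})$. So we may pass the interval $[p/8,16p]$ to Stage 3. The proof of Theorem 8 now applies with one item in place of $\log^*h$.

(2) The guarantee is Theorem 8. For the impossibility result, let $\kappa=\lceil1/\lambda\rceil$ and $m\ge k$. Let $d$ be the largest integer with $\log^{(d)}h\ge12\kappa m$. If $d\ge1$, then Lemmas 4–6 give

$$E\Big[\frac{R^M(F_X)}{U(F_X)}\Big]\le\Big(1-\frac{d-1}k\Big)^++\frac1m+2^{-m},$$

and $d\ge\log^*h-\log^*(12\kappa m)-1$. Taking $m=k$ and applying Lemma 1 proves the formula. If there is no such $d\ge1$, then $\log^*h/k$ is within the error term. For fixed $k$, let $h\to\infty$ and then $m\to\infty$.

(3) Let $J=\lfloor\frac12\log(h/k)\rfloor$. Draw $j$ uniformly from $\{1,\dots,J\}$ and set $x=kJ2^j\le h$. Each value is $x$ with probability $1/(nJ)$ and is $1$ otherwise. Posting $x$ earns at least $x/(2J)$.

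Measure the revenue of a deterministic mechanism in units of $x/J$, and average over $j$.

- Bidders of value $1$ contribute at most $E[2^{-j}]\le1/J$.
- High bidders other than the first number at most $\binom n2(nJ)^{-2}$ in expectation. They contribute at most $1/(2J)$.
- If the first high bidder is bidder $t$, he faces a price $p_t$ that does not depend on $j$. Summed over $t$, this contributes at most $\frac1n\sum_tE[(p_t/x)\mathbf 1\{p_t\le x\}]\le2/J$.

Hence $\rho_{\rm all}\le7/J$. □

Finally, the seller does not need to be told the range. The proof is in Appendix A.3.

**Proposition 17.** *There is a deterministic mechanism $M$, depending only on $n$ and $k$, such that every regular $F$ on $[1,\infty)$ with anchor $A$ satisfies*

$$R^M(F)\ge\big(1-c(\max\{A,4\})-O(k^{-1/6})\big)\,U(F).$$

## A Deferred proofs

### A.1 Section 2

*Proof of Lemma 1.* By lowering the success probability we may assume $\mu=EX\le j$. Put $\Delta=j-\mu$. The variance of $X$ is at most $\mu$, so

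$$2E(X-j)^+=E|X-j|-\Delta\le\sqrt{\mu+\Delta^2}-\Delta\le\mu/\sqrt j.$$

The last inequality follows by squaring, since $2\Delta/\sqrt j+\mu/j\ge1$. This proves the first claim. Applying it to the fixed price $v(q)$, for $q\le k/n$, gives the lower bound on $R^{on}$.

The upper bound is the ex-ante relaxation [1, 20]. For regular $F$, in any truthful and individually rational mechanism, a bidder who is served with probability $q_t$ pays at most $r(q_t)$ in expectation, where $r(0)=0$. Since $\sum_tq_t\le k$, concavity gives $\sum_tr(q_t)\le U(F)$. □

*Proof of Lemma 2.* We have $2^k\le\binom n{\le k}\le2^n$ and $\binom nk\ge(n/k)^k$. Consequently, $\log n\le D/k+\log k\le2D(\log k)/k$ for $k\ge2$.

Let $\Phi(x,y)=x\,\mathrm{Ent}(\min\{y/x,1/2\})$, where $\mathrm{Ent}$ is the binary entropy, and let $\Phi(0,0)=0$. This function is non-decreasing in both arguments and homogeneous of degree one. For integers $0\le y\le x$ with $y\le k$,

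$$\Phi(x,y)-\log(8k)\le\log\binom x{\le y}\le\Phi(x,y).$$

For $1\le y<x/2$ this follows from the entropy estimates $2^{\Phi(x,y)}/\sqrt{8y}\le\binom xy\le\binom x{\le y}\le2^{\Phi(x,y)}$ [13, Chapter 10]. For $y\ge x/2$ it follows from $2^{x-1}\le\binom x{\le y}\le2^x$. The case $y=0$ is trivial.

In particular, $D\le\Phi(n,k)\le D+\log(8k)$. Both remaining claims now follow from monotonicity and $\Phi(\sigma n,\sigma k)=\sigma\Phi(n,k)$. □

### A.2 Section 3

*Proof of Lemma 4.* Put $y_i=b_i^\kappa$. For $1\le i<d$ we have $y_i\ge4$ and $\mu_{i+1}\le m_{i+1}\le b_i\le y_i$. Thus $\mu_i\le y_i^2$ and $m_i\le y_i^4$. It follows that

$$\log(y_{i-1}^6)=6(m_i+1)\log y_i\le6(y_i^4+1)\log y_i\le y_i^6 .$$

Also $\log(y_{d-1}^6)=6\kappa(m+1)\le\log^{(d)}H$. By downward induction, $y_i^6\le\log^{(i)}H$ for $0\le i<d$.

The case $i=0$ gives $b_0\le H$. If $d\ge2$, the case $i=1$ gives $\mu_1\le(\log H)^{1/3}$. If $d=1$, then $\mu_1=k$. □

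### A.3 Section 6

*Proof of Proposition 17.* Let $\varepsilon=k^{-1/6}$ and $\bar A=\max\{A,4\}$. We may assume that $k$ is large and that $c(\bar A)\le1-7\varepsilon$.

On $[4,\infty)$ the function $c$ is non-decreasing, left-continuous and unbounded, and $c(4)\le\varepsilon$. For $y=\max\{x,k\}$ we have $x^k\le2^{2^y}$. Therefore

$$c(x^k)\le c(x)+\frac{\log^*k+2+\log k}k\le c(x)+\varepsilon.\tag{10}$$

Let $J=\lceil1/\varepsilon\rceil$, and let $h_j=\max\{x\ge4:c(x)\le j\varepsilon\}$ for $1\le j\le J$. The least index $j^*$ with $h_{j^*}\ge A$ exists and satisfies $j^*\varepsilon\le c(\bar A)+\varepsilon$.

Offer the prices $2h_j/\varepsilon$, for $j=J,\dots,1$, each to $B=\lfloor\varepsilon n/J\rfloor\ge\varepsilon^2n/4$ bidders. Stop at the first sale. Let $\hat\jmath$ be the least index whose whole block rejected, or $J$ if there is none.

With probability at least $1-\varepsilon$, no value exceeds $A/\varepsilon$. In that case all blocks with index at least $j^*$ reject, so $\hat\jmath\le j^*$. As in Lemma 11, with probability at least $1-\varepsilon$ no price at most $w(1/(\varepsilon B))$ is passed without a sale. When both events hold,

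$$2h_{\hat\jmath}/\varepsilon\ge w\big(1/(\varepsilon B)\big)\ge A\varepsilon B/n\ge A\varepsilon^3/4.$$

So $\hat h=h_{\hat\jmath}^{\,k}$ satisfies $A\le\hat h$. By (10), it also satisfies $c(\hat h)\le c(\bar A)+2\varepsilon$.

Now run the mechanism of Section 5.2 with parameters $n$, $k$ and $\hat h$. The preliminary offers used at most $\varepsilon n$ bidders and one item. The choice of $\gamma$ in the proof of Theorem 8 leaves room for both, so the same analysis gives the claim. □
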